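# How far over-noising can speed up the denoising of systematic noisy languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under systematic noise, a learner sees the words within edit distance $k$ of a target language. Tantini, de la Higuera and Janodet showed that closed languages can be denoised in the limit, and observed on small balls that adding more noise first (*over-noising*) makes the process faster. In this article we determine how much faster, when the alphabet and $k$ are fixed, the target is finite, and the noisy examples are independent and uniform. Call a denoiser safe if, on every finite language closed at the given level, it rarely accepts a given word outside the language. We prove that, for each word of each closed target, over-noising is optimal among safe denoisers, up to a factor polynomial in the maximal word length. We then find the exact exponent of the number of examples for the ball $L$ of all words of length at most $r$. Over two letters, with unlimited over-noising, $|L|^{0.428\ldots+o(1)}$ examples are necessary and sufficient to validate most of $L$. With $o(r)$ extra noise, the exponent remains $1$. We also show that unlimited over-noising can be simulated in polynomial time.

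**Keywords:** Systematic noise, denoising, edit distance, lower bounds, subsequences.

## 1 Introduction

Identification in the limit [1] tells us whether a learning process converges, but not how much data it consumes. This second question becomes pressing in the presence of noise, since many corrupted examples may be needed before a single word can be trusted.

Tantini, de la Higuera and Janodet [2] introduced *systematic* noise, where the data are all the words within distance $k$ of the target. They validate a word once its whole $k$-neighbourhood has been seen, which is correct when the target is *closed*. They also noticed that one may first blur the sample further and then ask for a larger neighbourhood. In their experiment on the balls $B_r(\lambda)$, $r\le4$, this over-noising validates many more words [2, Table 1]. They gave no bound on the gain, and asked for a way of simulating the process without generating the extra noise.

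Several lines of research are related to these questions. Balls of words have been learned from corrections [3] and under resource bounds [4]; there the learner knows that the target is a ball. Noise made of arbitrary intrusions has been studied for identification [5, 6] and for language generation [7, 8], but it carries no metric information. Our requirement that a denoiser should not validate wrong words is in the spirit of reliable learning [9]. The closest quantitative result we know of is Euclidean: Hayakawa, Lyons and Oberhauser [10] proved that the number of random points needed to capture a vector in their convex hull is the inverse of its Tukey depth [11], up to a factor linear in the dimension. Lastly, we shall meet the number of distinct subsequences of a word, for which extremal bounds [12, 13] and averages [14, 15] are known. To our knowledge, no bound on the speed-up due to over-noising has been published.

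In this work we fix the alphabet and $k$, take a finite closed target, and draw the noisy examples independently and uniformly. We first show that unlimited over-noising can be simulated in polynomial time (Section 4). We then define a depth for words and prove that it governs, up to a polynomial factor, both the number of examples used by over-noising and the number needed by *any* safe denoiser (Section 5). Depending on the target, the gain may be at most polynomial, or may bring an exponential number of examples down to a polynomial one.

Our main result concerns the targets of the experiment of [2] (Section 6). Through an encoding argument, we show that the depth of a word of length $r$ in $B_r(\lambda)$ is a count of its subsequences, up to a polynomial factor. This gives the exact exponent of the number of examples needed to validate most of the ball, for every amount of extra noise. Over two letters the exponent decreases from $1$ to
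$$1-\int_0^1\log_2(1+y)\,dQ(y)=0.428\ldots,$$
where $Q$ is Minkowski's question mark function. No safe denoiser goes below it.

## 2 Preliminaries

We fix an alphabet $\Sigma$ of $q\ge2$ letters and a level of noise $k\ge1$. Constants and polynomials may depend on $q$ and $k$. We write $\lambda$ for the empty word, $|w|_c$ for the number of occurrences of the letter $c$ in $w$, and $\Sigma^{\le r}$ for the set of words of length at most $r$.

The edit distance $d(x,z)$ is the least number of insertions, deletions and substitutions that turn $x$ into $z$. It is attained by an *alignment*, in which every letter of $x$ is kept, substituted or deleted, and new letters are inserted in the $|x|+1$ gaps of $x$. It can be computed in quadratic time [16], and $\big||x|-|z|\big|\le d(x,z)\le\max(|x|,|z|)$. By stopping partway along a shortest sequence of operations, we get:
$$d(x,z)\le i+i'\ \Longrightarrow\ \exists y:\ d(x,y)\le i\ \text{ and }\ d(y,z)\le i'.\tag{1}$$

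**Definition 1 (Balls, noise, closed languages [2]).** *Let $B_t(x)=\{z:d(x,z)\le t\}$ and $N_t(L)=\bigcup_{x\in L}B_t(x)$. A language $L$ is* $J$-closed *if $B_J(x)\subseteq N_J(L)$ implies $x\in L$.*

Equivalently, every word outside $L$ lies in a ball of radius $J$ that is disjoint from $L$. Two consequences follow. First, if $L$ is $J$-closed, then so is $L\setminus B_J(z)$ for every $z$. Second, $B_r(\lambda)=\Sigma^{\le r}$ is $J$-closed for every $J$: if $|y|>r$, the ball $B_J(ya^J)$ contains $y$ and no shorter word.

**Definition 2 (Subsequences).** *Let $D_t(x)$ be the set of words obtained by deleting exactly $t$ letters from $x$, and let $\Delta_J(x)=\max_{0\le t\le J}|D_t(x)|$.*

We shall use the following result of Hirschberg and Régnier [12]; see also [13, Lemma II.4].

**Lemma 1.** *For all words $u,v$, every letter $c$ and every $t$, $|D_t(uv)|\le|D_t(ucv)|$.*

## 3 Safe denoising from random examples

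We describe over-noising by its total level $J\ge k$, so that $J-k$ units of noise are added and $J$ units are removed. This is the procedure of [2, Table 1]. The case $J=k$ is plain denoising.

**Definition 3 (Over-noising).** *Given a sample $S$,* over-noising at level $J$ *accepts the word $x$ if $B_J(x)\subseteq N_{J-k}(S)$.*

By (1), a word accepted at one level is accepted at all higher levels. If $L$ is $J$-closed and $S\subseteq N_k(L)$, then $N_{J-k}(S)\subseteq N_J(L)$, so only words of $L$ are accepted.

An arbitrary text may delay useful examples for as long as it likes, so we measure speed on random presentations. An *$m$-sample* of a finite non-empty language $L$ is a sequence of $m\ge1$ independent uniform elements of $N_k(L)$.

**Definition 4 (Safe denoiser).** *A* denoiser *is a rule, possibly randomised and not necessarily computable, that accepts or rejects a word given a sample. Let $0\le\eta<1$. The denoiser is* $(J,\eta)$-safe *if, for every finite non-empty $J$-closed language $L$, every $x\notin L$ and every $m$, it accepts $x$ on an $m$-sample of $L$ with probability at most $\eta$.*

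Over-noising at level $J$ is $(J,0)$-safe. Its competitors may make errors, exploit frequencies, and be tuned to one particular target. They must however remain safe on the other closed languages. Some such condition is needed: a learner told that the target is $B_r(\lambda)$ for some $r$ would just read $r$ off the longest example.

## 4 Simulation

The sets in Definition 3 grow exponentially with $J$. We show that at high levels only a few of their words matter.

**Theorem 1.** *Let $S$ be a finite non-empty set of words, and let $M\ge k$ bound the lengths of $x$ and of the words of $S$. Put $J_0(M)=qM(M+1)+2M$. For every $J\ge J_0(M)$, the following are equivalent:*

1. *over-noising at level $J$ accepts $x$;*
2. *$uc^Jv\in N_{J-k}(S)$ for every factorisation $x=uv$ and every letter $c$;*
3. *$uc^Mv\in N_{M-k}(S)$ for every factorisation $x=uv$ and every letter $c$.*

*Hence one can decide in time $O(|S|M^3)$ whether $x$ is accepted at some level.*

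*Proof.* $(1\Rightarrow2)$ We have $uc^Jv\in B_J(x)$.

$(2\Rightarrow3)$ If $t>|s|$, every alignment of $uc^tv$ to $s$ deletes a letter of the factor $c^t$. Thus $d(uc^{t-1}v,s)\le d(uc^tv,s)-1$. Apply this for $t=J,J-1,\dots,M+1$.

$(3\Rightarrow1)$ Let $z\in B_J(x)$. If $|z|\le J-k$, then $d(z,s)\le\max(|z|,M)\le J-k$ for any $s\in S$. Otherwise an optimal alignment of $x$ to $z$ makes more than $qM(M+1)$ insertions, in at most $M+1$ gaps. So $M$ of them insert the same letter $c$ in the same gap. Performing these first gives a word $uc^Mv$ with $d(uc^Mv,z)\le J-M$. This word is within distance $M-k$ of $S$, so $z\in N_{J-k}(S)$.

Finally, condition 3 involves at most $q(M+1)|S|$ distances between words of length at most $2M$. ∎

## 5 Optimality

The following notion is modelled on Tukey's depth, with balls in place of half-spaces.

**Definition 5 (Depth).** *The* $J$-depth *of $x\in L$ is*
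$$\operatorname{dep}_J(x,L)=\min_{z\in B_J(x)}|L\cap B_J(z)|.$$

**Theorem 2.** *There is a polynomial $P$ with the following property. Let $J\ge k$, let $L\subseteq\Sigma^{\le r}$ be $J$-closed, let $x\in L$, and put $\rho=|L|/\operatorname{dep}_J(x,L)$. On an $m$-sample of $L$:*

1. *if $m\ge P(r)\rho$, over-noising at level $J$ accepts $x$ with probability at least $1-2^{-r}$;*
2. *every $(J,\eta)$-safe denoiser accepts $x$ with probability at most $\eta+mP(r)/\rho$.*

Note that $P$ does not depend on $J$. The first part is the usual union bound for $\varepsilon$-nets [17], which Theorem 1 makes uniform in $J$.

*Proof.* Since $|B_1(w)|\le2q(|w|+1)$, the number $V=(2q(r+2k))^k$ bounds $|B_k(w)|$ whenever $|w|\le r+k$. In particular $|L|\le|N_k(L)|\le V|L|$.

(1.) Let $z\in B_J(x)$. By (1), every $y\in L\cap B_J(z)$ is within distance $k$ of a word $s\in B_{J-k}(z)$. This $s$ belongs to $N_k(L)$, and it serves at most $V$ words $y$. So one example falls in $B_{J-k}(z)$ with probability at least $1/(V^2\rho)$. For the whole sample $S$,
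$$\Pr[z\notin N_{J-k}(S)]\le\exp\big(-m/(V^2\rho)\big).$$
Let $J_0=J_0(r+k)$ and $Z=q^{r+J_0+1}$. If $J<J_0$, there are at most $Z$ words $z$ to consider. If $J\ge J_0$, Theorem 1 leaves at most $q(r+1)\le Z$ of them. So $x$ is rejected with probability at most $Z\exp(-m/(V^2\rho))$. As $\ln Z=O(r^2)$, we can choose a polynomial $P(r)\ge V^2(r+\ln Z)$, and the claim follows.

(2.) Let $z$ attain the minimum in Definition 5, and let $L'=L\setminus B_J(z)$. If $L'$ is empty, then $\rho=1$ and there is nothing to prove. Otherwise $L'$ is a non-empty $J$-closed language that does not contain $x$. Moreover,
$$N_k(L)\setminus N_k(L')\subseteq N_k(L\cap B_J(z)),$$
and the last set has at most $V\operatorname{dep}_J(x,L)$ words. Hence, except with probability at most $mV/\rho$, all the examples lie in $N_k(L')$. Conditioned on this event, they form an $m$-sample of $L'$, on which $x$ is accepted with probability at most $\eta$. ∎

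At level $J=k$ every depth is at most $V$, so $|L|$ examples are needed, up to a polynomial factor. The speed-up at level $J$ is therefore the depth itself, again up to a polynomial factor.

Both extremes occur. To see this, let $\Sigma=\{a,b,c\}$. Splitting an alignment and using $d(c^J,s_2)\ge J-|s_2|_c$, we get:
$$d(yc^J,s)\le J\ \Longrightarrow\ s=s_1s_2\ \text{ with }\ d(y,s_1)\le|s_2|_c.\tag{2}$$

*Example 1.* Let $L=\{a,b\}^{\le r}$. By (2), every word of $L\cap B_J(yc^J)$ has $y$ as a prefix. So $L$ is closed at every level, and its words of length $r$ have depth $1$. For these words, which form more than half of $L$, no safe denoiser gains more than a polynomial factor.

*Example 2.* Let $\ell'=\lfloor\log_2(3^\ell/\ell)\rfloor$, $r=\ell+\ell'$ and
$$L=\Sigma^{\le\ell}\ \cup\ \{a^\ell,b^\ell,c^\ell\}\{a,b\}^{\le\ell'}.$$
This language is closed at every level. Indeed, suppose that $y\notin L$ and $s\in L\cap B_J(yc^J)$, and write $s=s_1s_2$ as in (2). As $L$ is prefix-closed, $y\ne s_1$, so $s_2$ contains a $c$. This letter occurs only in the first $\ell$ positions of $s$. Hence $|y|\le|s_1|+|s_2|_c\le\ell$, a contradiction.

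Now let $J\ge3r$, $|x|\le\ell$ and $z\in B_J(x)$. If $|z|\le J$, then $L\subseteq B_J(z)$. Otherwise some letter $e$ occurs at least $r$ times in $z$, and $d(z,e^\ell w)\le(|z|-r)+\ell'\le J$ for all $w\in\{a,b\}^{\ell'}$. So $\operatorname{dep}_J(x,L)\ge2^{\ell'}$ and $\rho=O(\ell)$. Such words $x$ form a proportion $1-O(1/\ell)$ of $L$. Here over-noising reduces an exponential number of examples to a polynomial one.

## 6 Denoising balls

We now turn to the targets $B_r(\lambda)$ of [2], which lie strictly between these extremes.

**Theorem 3.** *There is a function $\theta_q:[0,\infty]\to(0,1]$, independent of $k$, with the following properties. Let $r\to\infty$, let $J=J(r)\ge k$ satisfy $J/r\to\alpha\in[0,\infty]$, and fix $\varepsilon>0$.*

1. *On an $m$-sample of $B_r(\lambda)$ with $m\ge q^{(\theta_q(\alpha)+\varepsilon)r}$, over-noising at level $J$ accepts an expected proportion $1-o(1)$ of $B_r(\lambda)$.*
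2. *Let $L$ be $B_r(\lambda)$, or any $J$-closed subset of it with $q^{r-o(r)}$ words. On an $m$-sample of $L$ with $m\le q^{(\theta_q(\alpha)-\varepsilon)r}$, every $(J,\eta)$-safe denoiser accepts an expected proportion at most $\eta+o(1)$ of $L$.*
3. *The function $\theta_q$ is continuous, convex and non-increasing, and $\theta_q(\alpha)=1$ exactly when $\alpha=0$. It equals its minimum $\theta_q^*$ for all $\alpha\ge\theta_q^*$. Moreover,*
$$\theta_q^*\ge1-\log_q(2-1/q),\qquad\theta_2^*=1-\int_0^1\log_2(1+y)\,dQ(y)=0.428\ldots$$

Thus, over two letters, adding $0.43\,r$ units of noise already achieves the best exponent. Over large alphabets even the best exponent is close to $1$.

By Theorem 2, we have to compute depths in $B_r(\lambda)$. We show that they are close to $\Delta_J(x)$, starting with the upper bound.

**Lemma 2.** *If $|x|=r-\nu$ with $\nu\ge0$, then*
$$\operatorname{dep}_J(x,B_r(\lambda))\le(r+1)^2\,\Delta_J(x)\sum_{i\le\nu}\binom ri(2q)^i.$$

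*Proof.* Take $z=xa^J$, and let $s\in B_J(z)$ with $|s|\le r$. An optimal alignment of $z$ to $s$ has at least $J-\nu$ deletions, hence at most $\nu$ other operations. The deletions alone produce a word $s'=ya^l$ with $y\in D_t(x)$, $t\le\min(J,r)$ and $l\le r$. There are at most $(r+1)^2\Delta_J(x)$ such words. Given $s'$, the word $s$ is determined by the positions of $s$ that were inserted or substituted, together with the letter and the type of operation at each of them. ∎

The lower bound is the heart of the proof. It says that no centre $z$ does much better than $xa^J$. The difficulty is that $z$ may have far fewer subsequences than $x$, since substitutions and deletions can destroy them. However, these operations do not lengthen the word. They leave room for substitutions and insertions on the way back from $z$, and we use this room to store the missing information.

**Lemma 3.** *If $|x|=n$ and $d(x,z)\le J$, then*
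$$|B_J(z)\cap\Sigma^{\le n}|\ge\frac{\Delta_J(x)}{(2n+1)^3}.$$

*Proof.* We may assume $J\le n$. Indeed, if $J>n$, then (1) gives $z_0\in B_n(x)$ with $B_n(z_0)\subseteq B_J(z)$, and $\Delta_J(x)=\Delta_n(x)$.

Fix an alignment of $x$ to $z$ with $\iota$ insertions, $\sigma$ substitutions and $\delta$ deletions, where $\iota+\sigma+\delta\le J$. Let $y$ be the result of the insertions alone. Then $|y|=n+\iota\le2n$, and $z$ is obtained from $y$ by changing the letters at $\sigma$ *substituted* positions and removing those at $\delta$ *deleted* positions.

Choose $t_0\le J$ with $|D_{t_0}(x)|=\Delta_J(x)$, and put $t=\max(t_0,\iota)\le J$. Use the inclusion $D_i(uv)\subseteq D_{i+1}(ucv)$ for $t-t_0$ of the $\iota$ insertions, and Lemma 1 for the others. This gives $|D_t(y)|\ge\Delta_J(x)$. The words of $D_t(y)$ have length $\ell=|y|-t\le n$.

It now suffices to encode each $s\in D_t(y)$ injectively by a word $w\in B_J(z)\cap\Sigma^{\le n}$ and three integers in $[0,2n]$. The word $w$ will consist of a head $w'$ and a tail $w''$.

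*Blocks.* Identify $\Sigma$ with $\mathbb Z/q\mathbb Z$. The leftmost embedding of $s=s_1\cdots s_\ell$ in $y$ gives a factorisation $y=y_1\cdots y_\ell\,y_{\ell+1}$ where, for $i\le\ell$, the factor $y_i$ ends with the letter $s_i$ and has no other occurrence of it. We call $y_1,\dots,y_\ell$ the *blocks*. A block is *short* if it has length $1$, and *long* otherwise. We have
$$\sum_{i\le\ell}(|y_i|-1)\le t\le J.\tag{3}$$
The *offset* $o_i$ is $s_i$ minus the first letter of $y_i$. It is zero exactly when $y_i$ is short. Once $y_1,\dots,y_{i-1}$ are known, $o_i$ determines $s_i$ and $y_i$.

*Cutting $z$.* For $0\le p\le|y|$, write $z=z'z''$, where $z'$ comes from the first $p$ positions of $y$. Call a position of $y$ *lost* if it is deleted or is at most $p$. There are $|z'|+\delta$ lost positions, and the other positions correspond to the letters of $z''$.

Let $F$ be the number of short blocks at lost positions. The integer $F-|z'|$ is non-negative for $p=0$, and it drops by at most $1$ when $p$ increases by $1$. If it vanishes for some $p$, we take the least such $p$; this is the *ordinary case*. Otherwise it stays positive, and we take $p=|y|$. In both cases $F\ge|z'|$.

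*The head.* Place a pointer on the first letter of the infinite word $z'000\cdots$. Go through the blocks $y_i$ that start at a lost position, from left to right. For each of them, write the letter under the pointer plus $o_i$, and advance the pointer if and only if $o_i=0$. Let $w'$ be the word written.

Given $z'$, the word $w'$ determines these offsets one after the other. As $F\ge|z'|$, the word $z'$ is a subsequence of $w'$. In the ordinary case, $w'$ is obtained from $z'$ by $C$ insertions, where $C$ is the number of long blocks that start at a lost position.

*The tail.* We edit $z''$. For each block $y_i$ that starts at a position that is not lost, we proceed as follows.

- (a) If $y_i$ contains no lost or substituted position, we delete all its letters from $z''$ except the last one, which we call its *carrier*.
- (b) Otherwise, we add $o_i$ to the letter of $z''$ at the first position of $y_i$, and call this letter its carrier.

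In both cases the carrier is the first surviving letter of the block. It equals $o_i$ plus the original letter of $z''$ at the first position of the block.

Call the surviving letters that are not carriers *spare*. Delete the first $h$ spare letters, where $h$ is least such that the resulting word $w''$ satisfies $|w'w''|\le n$. Such an $h$ exists: with all spare letters deleted, $w'w''$ has one letter per block, and $\ell\le n$. Put $w=w'w''$.

*We have $d(z,w)\le J$.* Outside the ordinary case, $z'=z$ and $w=w'$ is a supersequence of $z$ of length $\ell$. So $d(z,w)=\ell-|z|\le|y|-|z|=\delta\le J$.

In the ordinary case, we have turned $z$ into $w$ by $C$ insertions, $G$ substitutions and some deletions, where $G$ is the number of long blocks of type (b). If $h=0$, each block $y_i$ accounts for at most $|y_i|-1$ operations, and (3) applies.

If $h>0$, then $|w|=n$ by minimality. The number of deletions is then $|z|+C-n=\iota-\delta+C$. Since $F=|z'|$, exactly $\delta$ lost positions are not short blocks, so at most $\delta$ long blocks contain a lost position. At most $\sigma$ blocks contain a substituted position. Hence $C\le\delta$ and $C+G\le\delta+\sigma$, and the number of operations is
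$$(\iota-\delta+C)+(C+G)\le\iota+\delta+\sigma\le J.$$

*Decoding.* We recover $s$ from $w$ and the triple $(p,|w'|,h)$. These data give $z'$, $z''$, the lost positions, $w'$ and $w''$. Suppose that $y_1,\dots,y_{i-1}$ are known, so that we know where $y_i$ starts. If it starts at a lost position, $o_i$ is the next offset stored in $w'$. Otherwise, the earlier blocks and $h$ tell us which letters of $z''$ before that position survive in $w''$. The next letter of $w''$ is the carrier of $y_i$, and it gives $o_i$. Either way we obtain $s_i$ and $y_i$. ∎

For words of length $r$, Lemmas 2 and 3 determine the depth up to a polynomial factor, at every level. For instance, $a^r$ always needs $q^r$ examples up to such a factor. This is why Theorem 3 speaks of most of the ball and not all of it.

It remains to know $\Delta_J(x)$ for a typical word. Let $X_n$ be uniform in $\Sigma^n$. The next lemma, whose proof uses standard tools, is established in the appendix.

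**Lemma 4.** *There is a function $g:[0,\infty]\to[0,1)$ such that $\theta_q=1-g$ satisfies part 3 of Theorem 3 and the following holds. For every $\varepsilon>0$ there is $\gamma>0$ such that, whenever $n\to\infty$ and $J/n\to\alpha$, we eventually have*
$$\Pr\big[\,|\log_q\Delta_J(X_n)-g(\alpha)n|>\varepsilon n\,\big]\le\exp(-\gamma n).$$

We can now combine Lemmas 2, 3 and 4.

*Proof (of Theo. 3).* Part 3 is contained in Lemma 4. Let $L$ be as in part 2, and choose integers $\nu=o(r)$, $\nu\geq 0$, with $q^{r-\nu}=o(|L|)$. Call $x\in L$ *typical* if $|x|\ge r-\nu$ and
$$|\log_q\Delta_J(x)-g(\alpha)r|\le\varepsilon r/4.$$
The first condition excludes $o(|L|)$ words. By Lemma 4, the second excludes at most $q^r\exp(-\Omega(r))=o(|L|)$ further words.

Let $x$ be typical and $\rho=|L|/\operatorname{dep}_J(x,L)$. We have $\operatorname{dep}_J(x,L)\le\operatorname{dep}_J(x,B_r(\lambda))$, and the sum in Lemma 2 is $q^{o(r)}$. Hence $\rho\ge q^{(\theta_q(\alpha)-\varepsilon/2)r}$ for large $r$. By Theorem 2, with $m$ as in part 2, a safe denoiser accepts $x$ with probability at most $\eta+P(r)q^{-\varepsilon r/2}$. Averaging over $x$ proves part 2.

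If $L=B_r(\lambda)$, Lemma 3 also gives $\rho\le q^{(\theta_q(\alpha)+\varepsilon/2)r}$ for large $r$. With $m$ as in part 1, we then have $m\ge P(r)\rho$. So over-noising accepts each typical word with probability at least $1-2^{-r}$, which proves part 1. ∎

## 7 Conclusion

We have measured the gain brought by over-noising on finite closed targets with uniform noisy examples. Up to a polynomial factor it is the depth of the word to be validated, and no safe denoiser does better. For binary balls centred on $\lambda$, the best exponent is $0.428\ldots$. It requires extra noise proportional to the radius, and it is achieved by a test that runs in time polynomial in the size of the sample.

Several questions are left open. The polynomial factor of Theorem 2 hides the gain due to a constant amount of extra noise. We have no closed form for the whole curve $\theta_q$, nor for $\theta_q^*$ when $q\ge3$. Finally, Theorem 2 reduces the study of any other finite closed target to the computation of depths. Closures of balls whose centre is as long as their radius would be a natural next case.

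## References

1. Gold, E.M.: Language identification in the limit. Information and Control **10** (1967) 447–474
2. Tantini, F., de la Higuera, C., Janodet, J.C.: Identification in the limit of systematic-noisy languages. In: Proceedings of ICGI (LNAI 4201). (2006) 19–31
3. Becerra-Bonache, L., de la Higuera, C., Janodet, J.C., Tantini, F.: Learning balls of strings from edit corrections. Journal of Machine Learning Research **9** (2008) 1841–1870
4. de la Higuera, C., Janodet, J.C., Tantini, F.: Learning languages from bounded resources: the case of the DFA and the balls of strings. In: Proceedings of ICGI (LNAI 5278). (2008) 43–56
5. Stephan, F.: Noisy inference and oracles. Theoretical Computer Science **185** (1997) 129–157
6. Wu, K., Heinz, J.: String extension learning despite noisy intrusions. In: Proceedings of ICGI (PMLR 217). (2023) 80–95
7. Li, A., Zhang, I.: Characterizing the effect of noise in language generation in the limit. arXiv:2601.21237 (2026)
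8. Butoi, A., Cotterell, R.: On the sample complexity of language generation in the limit with noise, prompts, and feedback. arXiv:2611.39753 (2026)
9. Rivest, R.L., Sloan, R.: Learning complicated concepts reliably and usefully. In: Proceedings of AAAI. (1988)
10. Hayakawa, S., Lyons, T., Oberhauser, H.: Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250 (2021)
11. Tukey, J.W.: Mathematics and the picturing of data. In: Proceedings of the International Congress of Mathematicians, Vol. 2. (1975) 523–531
12. Hirschberg, D.S., Régnier, M.: Tight bounds on the number of string subsequences. Journal of Discrete Algorithms **1** (2000) 123–132
13. Liron, Y., Langberg, M.: A characterization of the number of subsequences obtained via the deletion channel. arXiv:1202.1644 (2012)
14. Collins, M.J.: The number of distinct subsequences of a random binary string. arXiv:1310.7288 (2013)
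15. Biers-Ariel, Y., Godbole, A., Kelley, E.: Expected number of distinct subsequences in randomly generated binary strings. arXiv:1704.08661 (2017)
16. Wagner, R., Fischer, M.: The string-to-string correction problem. Journal of the ACM **21** (1974) 168–173
17. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete and Computational Geometry **2** (1987) 127–151
18. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics. Cambridge University Press (1989) 148–188
19. Mantica, G.: Minkowski's question mark measure. arXiv:1603.05815 (2016)
20. Bettin, S., Drappeau, S., Spiegelhofer, L.: Statistical distribution of the Stern sequence. arXiv:1704.05253 (2017)
21. Kinney, J.R.: Note on a singular function of Minkowski. Proceedings of the American Mathematical Society **11** (1960) 788–794

## Appendix

We prove Lemma 4 in three steps: existence of the growth rate, concentration, and evaluation of the largest rate. Put $f(n,J)=\mathbb E\log_q\Delta_J(X_n)$, so that $0\le f(n,J)\le n$.

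**Lemma 5.** *There is a continuous, concave, non-decreasing function $g$, constant on $[1,\infty]$, such that $f(n,J)/n\to g(\alpha)$ whenever $n\to\infty$ and $J/n\to\alpha$. Moreover $g(\alpha)=0$ exactly when $\alpha=0$.*

*Proof.* Concatenation maps $D_t(x)\times D_{t'}(x')$ injectively into $D_{t+t'}(xx')$. Hence
$$f(n+n',J+J')\ge f(n,J)+f(n',J').$$
Also, $f(n,J)$ is non-decreasing in $J$ and constant for $J\ge n$. So for finite $\alpha$ the sequence $f(n,\lfloor\alpha n\rfloor)$ is superadditive. By Fekete's lemma, $f(n,\lfloor\alpha n\rfloor)/n$ converges to its supremum, which we call $g(\alpha)$. We put $g(\infty)=g(1)$.

The function $g$ is non-decreasing, and the inequality above with $n'=n$ makes it midpoint concave. It is thus concave, and continuous for $\alpha>0$. Since $\Delta_J(X_n)\le\binom nJ$ for $J\le n/2$, it is also continuous at $0$, with $g(0)=0$. Continuity of $g$ and monotonicity of $f$ in $J$ give the limit whenever $J/n\to\alpha$. Finally $f(n,1)>0$ for $n\ge2$, so the supremum $g(\alpha)$ is positive when $\alpha>0$. ∎

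**Lemma 6.** *This function $g$ satisfies the probability bound of Lemma 4.*

*Proof.* Choose an integer $K$ with $\log_q(K+1)<\varepsilon K/3$. Cut $x\in\Sigma^n$, at fixed positions, into $\lceil n/K\rceil$ pieces $x_i$ of length at most $K$. Let
$$\Phi(x)=\max\Big\{\sum_i\log_q|D_{t_i}(x_i)|\ :\ 0\le t_i\le|x_i|,\ \sum_it_i\le J\Big\}.$$
The set $D_t(x)$ is the union of the products $\prod_iD_{t_i}(x_i)$ with $\sum_i t_i=t$, and there are at most $(K+1)^{\lceil n/K\rceil}$ of these. So for large $n$,
$$\Phi(x)\le\log_q\Delta_J(x)\le\Phi(x)+\varepsilon n/3.$$
Changing one letter of $x$ changes $\Phi(x)$ by at most $K$. For such a function of $n$ independent variables, McDiarmid's inequality [18] states that
$$\Pr[|\Phi-\mathbb E\Phi|\ge u]\le2\exp\big(-2u^2/(nK^2)\big).$$
Take $u=\varepsilon n/3$. Outside this event, $|\log_q\Delta_J(X_n)-f(n,J)|\le2\varepsilon n/3$. By Lemma 5, eventually $|f(n,J)-g(\alpha)n|\le\varepsilon n/3$. ∎

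**Lemma 7.** *Let $\theta_q^*=1-g(1)$. Then $g(\alpha)=g(1)$ for $\alpha\ge\theta_q^*$, and $g(1)\le\log_q(2-1/q)$. For $q=2$, $g(1)=\int_0^1\log_2(1+y)\,dQ(y)$.*

*Proof.* If $|x|=n$ and $t>\alpha n$, then $|D_t(x)|\le q^{(1-\alpha)n}$. Hence
$$\Delta_n(x)\le\max\big(\Delta_{\lfloor\alpha n\rfloor}(x),\,q^{(1-\alpha)n}\big).$$
By Lemma 6, $g(1)\le\max(g(\alpha),1-\alpha)$. This gives $g(\alpha)=g(1)$ for $\alpha>\theta_q^*$, and continuity gives it for $\alpha=\theta_q^*$.

Let $\operatorname{sub}(x)$ be the number of distinct subsequences of $x$, including $\lambda$. Since $\Delta_n(x)\le\operatorname{sub}(x)\le(n+1)\Delta_n(x)$, we have
$$g(1)=\lim\tfrac1n\,\mathbb E\log_q\operatorname{sub}(X_n).$$
The mean of $\operatorname{sub}(X_n)$ (cf. [14, 15]) is found by counting leftmost embeddings. A set of $i\ge1$ positions with maximum $p$ is a leftmost embedding exactly when each of the $p-i$ skipped positions carries a letter different from that of the next chosen position. This has probability $(1-1/q)^{p-i}$. Therefore
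$$\mathbb E\operatorname{sub}(X_n)=1+\sum_{p=1}^n(2-1/q)^{p-1},$$
and Jensen's inequality gives $g(1)\le\log_q(2-1/q)$.

Now let $\Sigma=\{a,b\}$. Let $A-1$ and $B-1$ be the numbers of distinct subsequences of a word that end with $a$ and with $b$ respectively, so that $\operatorname{sub}=A+B-1$. The empty word has $(A,B)=(1,1)$. Appending $a$ gives $(A+B,B)$, and appending $b$ gives $(A,A+B)$. This is the classical recurrence of Stern's sequence. Its typical growth rate is known [20], and we recall the short computation.

Put $Y=A/(A+B)$. Appending $b$ multiplies $A+B$ by $1+Y$ and replaces $Y$ by $Y/(1+Y)$. Appending $a$ multiplies it by $2-Y$ and replaces $Y$ by $1/(2-Y)$. Let $Y_i$ be the value after $i$ random letters. By symmetry $Y_i$ and $1-Y_i$ have the same law, so
$$\mathbb E\log_2\big(\operatorname{sub}(X_n)+1\big)=1+\sum_{i<n}\mathbb E\log_2(1+Y_i).$$
Minkowski's function $Q$ is an increasing homeomorphism of $[0,1]$ that satisfies [19, Section 2]
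$$Q\Big(\frac y{1+y}\Big)=\frac{Q(y)}2,\qquad Q\Big(\frac1{2-y}\Big)=\frac{1+Q(y)}2.$$
As $Q(Y_0)=Q(1/2)=1/2$, the variable $Q(Y_i)$ is uniform on the odd multiples of $2^{-i-1}$ in $[0,1]$. So the law of $Y_i$ converges weakly to $dQ$, and the formula follows. ∎

The integral is the one in Kinney's formula for the dimension of the measure $dQ$ [21]. Its known numerical value, $\int_0^1\ln(1+y)\,dQ(y)=0.3962\ldots$ [20], gives $\theta_2^*=0.428\ldots$. Lemmas 5, 6 and 7 together prove Lemma 4.
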